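# The Compression–Leakage Tradeoff in Index Coding With Sensitive and Non-Sensitive Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tradeoff between compression and leakage to a guessing adversary is studied for index coding with independent uniform messages, only some of which are sensitive. The optimal leakage rate is known when the compression rate is unconstrained. We characterize it at every compression rate, through the broadcast rates of ordinary index coding problems with two extra messages of adjustable length. Deterministic codes suffice. For undirected bipartite side information graphs, the characterization becomes a matching linear program. In general, the tradeoff is not a polygon. For every $D\ge1$ we construct a problem with $17D+4$ messages, one of them sensitive, in which exceeding the broadcast rate by $\epsilon$ lowers the optimal leakage rate from $1$ to $1-\epsilon^{2^{-D}+o(1)}$ as $\epsilon\to0$. For large $D$, an excess that is doubly exponentially small in $D$ lowers it to $0$, while any linear code of that rate has leakage rate close to $1$.

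## I. Introduction

In index coding [1], [2], one broadcast must serve several receivers, each of which already holds some of the messages. Liu, Ong, Yeoh, Sadeghi, Kliewer, and Johnson [3] considered an adversary who hears the broadcast, knows the messages $X_K$, and tries to guess the sensitive messages $X_S$. The remaining messages $X_U$ are non-sensitive and can be used to mask $X_S$. They found the least leakage of deterministic scalar linear codes, and proved for arbitrary codes that

$$\mathcal L^*\ge\beta(\tilde\Gamma(S\cup U))-|U|.\tag{1}$$

Here $\mathcal L^*$ is the optimal leakage rate, $\beta$ denotes the broadcast rate, and $\tilde\Gamma$ has an extra receiver that knows $X_{K\cup S}$ and wants $X_U$. The journal version [4] proves equality in (1) with a randomized encoder. The case $U=\emptyset$ was settled in [5]. Index coding under secrecy constraints is studied in [6], [7], among other works.

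Equality in (1) describes only one end of a tradeoff, since it puts no limit on the length of the broadcast. The shortest code need not leak the least [3, Example 2]. This raises two questions. What is the optimal leakage rate $\mathcal L^*(R)$ at a given compression rate $R$? Can it be reached by time sharing among finitely many codes?

Section II gives the model and three standard tools. In Section III, we characterize $\mathcal L^*(R)$ for every problem with independent uniform messages, and recover equality in (1) as an endpoint. In Section IV, we evaluate the characterization for undirected bipartite side information graphs, where time sharing among scalar linear codes is optimal. In Section V, we show that the answer to the second question is negative in general. At $R=\beta$ the curve can have a vertical tangent, and its Hölder exponent can be arbitrarily small.

Section V uses the information inequalities of Matúš [8]; see also [9], and [10] for recent work on the stability of the Ingleton inequality. Chan and Grant [11] used Matúš's theorem to obtain non-polyhedral capacity regions for networks with variable rates and link capacities. Our construction has equal-length messages and a two-dimensional region, and we determine the exact exponent of its singularity.

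## II. Problem Formulation

### A. System Model and Preliminaries

We use the model of [3]. Logarithms are to base $q$ unless marked otherwise. A problem $\Gamma$ has independent uniform messages $X_j\in\mathbb F_q^t$, $j\in[n]$, and $m$ receivers. Receiver $i$ knows $X_{A_i}$ and wants $X_{W_i}$.

An encoder, possibly stochastic, maps $X_{[n]}$ to a codeword $Y\in[M]$. The code is *valid* if every receiver decodes with zero error. Its compression rate is $t^{-1}\log M$. The *broadcast rate* $\beta(\Gamma)$ is the limit of the least such rate as $t\to\infty$. The subproblem $\Gamma(J)$ is obtained by deleting the messages outside $J$.

We also allow message $j$ to have a *weight* $w_j\ge0$, meaning that it has $\lceil w_jt\rceil$ symbols. All weights are $1$, except for the two extra messages in Section III.

### B. Confusion Graph

The confusion graph $\Gamma_t$ [12] has the set $V$ of message tuples as its vertex set. Tuples $x,x'$ are adjacent if $x_{A_i}=x'_{A_i}$ and $x_{W_i}\ne x'_{W_i}$ for some $i$. An encoder gives a valid code exactly when the tuples compatible with each codeword form an independent set. Hence $M\ge|V|/\alpha(\Gamma_t)$, where $\alpha$ is the independence number. The following covering argument is standard; see [12], [13].

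**Lemma 1.** *For every nonempty independent set $\mathcal I$ of $\Gamma_t$, there is a valid deterministic encoder $f$ with $M\le(1+\ln|V|)|V|/|\mathcal I|$ such that each $f^{-1}(y)$ lies in a translate of $\mathcal I$.*

*Proof.* Translates of $\mathcal I$ are independent. Choose $M=\lfloor|V|\ln|V|/|\mathcal I|\rfloor+1$ of them independently and uniformly. The expected number of uncovered tuples is $|V|(1-|\mathcal I|/|V|)^M<1$. Fix a covering, and send the index of the first translate that contains the tuple. ∎

### C. Information Leakage Metric

The sets $K,S,U$ partition $[n]$ and have sizes $k,s,u$. The adversary's success probability and the leakage rate of a code are

$$P_{\rm s}=\sum_{y,x_K}\max_{x_S}P(y,x_K,x_S),\qquad \mathcal L=\frac1t\log\frac{P_{\rm s}}{q^{-ts}}.$$

Thus $0\le\mathcal L\le s$. Let $\mathcal R(\Gamma)$ be the closure of the set of pairs $(R,\ell)$ for which some valid code has compression rate at most $R$ and leakage rate at most $\ell$. For $R\ge\beta(\Gamma)$, define

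$$\mathcal L^*(R)=\min\{\ell:(R,\ell)\in\mathcal R(\Gamma)\}.$$

Both $\log M$ and $t\mathcal L$ add when codes are concatenated. Hence $\mathcal R(\Gamma)$ is convex, and the quantity in (1) is $\mathcal L^*=\inf_R\mathcal L^*(R)$.

### D. Entropy Profiles

A set function $h$ is *almost entropic* if it is a limit of functions $J\mapsto H(Z_J)$, where the $Z_j$ are finite random variables. These functions form a closed convex cone [14, Ch. 15]. We write unions by juxtaposition, and put

$$h(A|B)=h(AB)-h(B),\qquad I_h(A;B|C)=h(A|C)-h(A|BC).$$

Let $\mathcal H(\Gamma)$ be the compact set of almost entropic functions on $[n]$ satisfying

$$h(j)\le w_j\quad(j\in[n]),\qquad h(W_i|A_i)=0\quad(i\in[m]).$$

The next lemma is a form of the known correspondence between entropy and relations with functional dependencies [15], [16].

**Lemma 2.** *For every problem, with arbitrary weights,*

$$\lim_{t\to\infty}\frac{\log\alpha(\Gamma_t)}t=\max_{h\in\mathcal H(\Gamma)}h([n])=\sum_jw_j-\beta(\Gamma).$$

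*Proof.* Take the uniform distribution on a maximum independent set and divide its entropy function by $t$. Every limit point lies in $\mathcal H(\Gamma)$. So the upper limit on the left is at most the maximum.

Conversely, fix $h\in\mathcal H(\Gamma)$ and $\delta>0$. Choose $Z_{[n]}$ whose joint entropies are within $\delta$ of $h$. Consider type classes of length $t$ whose types converge to the law of $Z_{[n]}$. For large $t$:

- the class has at least $q^{t(h([n])-2\delta)}$ members;
- component $j$ takes at most $q^{t(w_j+2\delta)}$ values;
- each value of the $A_i$-part occurs with at most $q^{3t\delta}$ values of the $W_i$-part.

For each $j$ in turn, keep only the members that use the $q^{\lceil w_jt\rceil}$ most frequent values of component $j$. Then, for each $i$ in turn and each value of the $A_i$-part, keep only the members with one most frequent $W_i$-part. After relabeling the components, the survivors form an independent set of size at least $q^{t(h([n])-(2+2n+3m)\delta)}$. This proves the first equality. The second follows from Lemma 1 and $M\ge|V|/\alpha(\Gamma_t)$. ∎

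We also use closure under principal extensions, due to Matúš and Csirmaz [17]. We include the random binning proof.

**Lemma 3.** *Let $h$ be almost entropic on $E$, let $A\subseteq E$, and let $r\ge0$. Then $h$ has an almost entropic extension by an element $z$ such that $h(z|B)=\min\{r,h(A|B)\}$ for all $B\subseteq E$. In particular,*

$$h(z)\le r,\qquad h(z|A)=0,\qquad h(A|Bz)=\max\{0,h(A|B)-r\}.$$

*Proof.* By taking limits, we may assume that $h$ is the entropy function of some $Z_E$. Take $t$ independent copies, and let $\phi$ be a uniformly random map from the values of $Z_A^t$ to $\lceil q^{rt}\rceil$ bins. Jensen's inequality and the law of large numbers give

$$\mathbb E_\phi H(\phi(Z_A^t)|Z_B^t)\ge-\mathbb E\log\big(P(Z_A^t|Z_B^t)+q^{-rt}\big)=t\min\{r,h(A|B)\}-o(t).$$

For every $\phi$, the same entropy is at most $t\min\{r,h(A|B)\}+1$. Summing over $B$ shows that a single $\phi$ is within $o(t)$ of these upper bounds for all $B$. Divide by $t$ and take the limit. ∎

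We call $z$ a *hash of $A$ at rate $r$*.

## III. A General Characterization of $\mathcal L^*(R)$

For $\kappa,\rho\ge0$, let $\Gamma^{\kappa,\rho}$ be the following problem without an adversary. Add to $\Gamma$ a message $n+1$ of weight $\kappa$, a message $n+2$ of weight $\rho$, and three receivers:

$$\begin{aligned}
W_{m+1}&=K,& A_{m+1}&=\{n+1\},\\
W_{m+2}&=U,& A_{m+2}&=K\cup S\cup\{n+2\},\\
W_{m+3}&=\{n+1,n+2\},& A_{m+3}&=[n].
\end{aligned}$$

Receiver $m+2$ is the extra receiver of [3], now given help at rate $\rho$.

**Theorem 1.** *For every problem $\Gamma$ and every partition $K,S,U$, the following are equivalent.*

*(i) $(R,\ell)\in\mathcal R(\Gamma)$.*

*(ii) Some $h\in\mathcal H(\Gamma)$ satisfies $R\ge n-h([n])$ and $\ell\ge s-h(S|K)$.*

*(iii) Some $\kappa\in[0,k]$ and $\rho\in[0,u]$ satisfy*

$$R\ge\beta(\Gamma^{\kappa,\rho})-\kappa-\rho,\qquad \ell\ge\beta(\Gamma^{\kappa,\rho})-k-u.\tag{2}$$

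*(iv) There are valid deterministic codes with compression rate at most $R+o(1)$ and leakage rate at most $\ell+o(1)$ as $t\to\infty$.*

*Proof.* Clearly (iv) implies (i).

*(i) implies (ii).* Define the *profile* of a valid code by

$$h(J)=t^{-1}H(X_J|Y).\tag{3}$$

It is a nonnegative combination of entropy functions, and decodability puts it in $\mathcal H(\Gamma)$. We have $h([n])\ge n-t^{-1}\log M$. Shannon entropy is at least min-entropy, so Jensen's inequality gives

$$H(X_S|Y,X_K)\ge-\log P_{\rm s}=t(s-\mathcal L).$$

Thus the rates of every valid code satisfy (ii). The set of pairs satisfying (ii) is closed, because $\mathcal H(\Gamma)$ is compact.

*(ii) implies (iii).* Put $\kappa=h(K)$ and $\rho=h(U|KS)$. Extend $h$ by a hash of $K$ at rate $\kappa$ and a hash of $U$ at rate $\rho$. By Lemma 3, the extension lies in $\mathcal H(\Gamma^{\kappa,\rho})$, and its value on the full set is $h([n])$. Lemma 2 gives

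$$\beta(\Gamma^{\kappa,\rho})\le n+\kappa+\rho-h([n])=n-h(S|K).$$

Both inequalities in (2) follow.

*(iii) implies (iv).* Write $\beta'=\beta(\Gamma^{\kappa,\rho})$. Take a maximum independent set of $\Gamma^{\kappa,\rho}_t$, and let $\mathcal I$ be its projection onto the first $n$ messages. Then $\mathcal I$ is independent in $\Gamma_t$. Receiver $m+3$ makes the projection injective, so Lemma 2 gives

$$\log|\mathcal I|=t(n+\kappa+\rho-\beta')+o(t).$$

Because of receiver $m+1$, at most $q^{\lceil\kappa t\rceil}$ values of $x_K$ occur in $\mathcal I$. Because of receiver $m+2$, each $(x_K,x_S)$ occurs with at most $q^{\lceil\rho t\rceil}$ values of $x_U$. Both properties pass to subsets of translates of $\mathcal I$. The code of Lemma 1 therefore satisfies $\log M\le t(\beta'-\kappa-\rho)+o(t)$ and

$$P_{\rm s}=q^{-nt}\sum_{y,x_K}\max_{x_S}\big|\{x_U:f(x_{[n]})=y\}\big|\le q^{-nt}Mq^{\lceil\kappa t\rceil+\lceil\rho t\rceil}.$$

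Hence $\mathcal L\le s-n+\beta'+o(1)=\beta'-k-u+o(1)$. ∎

**Remark 1.** Theorem 1 contains (1) and the equality of [4]. Fixing the values of the extra messages shows that $\beta(\Gamma^{\kappa,\rho})\ge\beta(\Gamma^{0,0})$. An independent set of $\Gamma^{0,0}_t$ has constant $x_K$, so Lemma 2 gives $\beta(\Gamma^{0,0})=k+\beta(\tilde\Gamma(S\cup U))$. The least $\ell$ in (2) is thus the right side of (1). Like (1), the characterization is in terms of broadcast rates and is not itself an algorithm.

**Remark 2.** The region is the same if leakage is measured by $t^{-1}I(X_S;Y|X_K)$. Indeed, for the profile (3), this quantity equals $s-h(S|K)$, which is at most $\mathcal L$.

**Remark 3.** For guessing leakage, a strong converse holds. Suppose that the event $\mathcal E$ that all receivers decode correctly has probability $q^{-t\Delta}$, and that the code has rates $(R,\mathcal L)$. The function $J\mapsto t^{-1}H(X_J|Y,\mathcal E)$ lies in $\mathcal H(\Gamma)$. Conditioning on $\mathcal E$ multiplies probabilities by at most $q^{t\Delta}$, so the proof above gives $(R+\Delta,\mathcal L+\Delta)\in\mathcal R(\Gamma)$. Outside the region, the probability of correct decoding therefore decays exponentially.

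**Example 1.** In [3, Example 2], $n=4$, $K=\emptyset$, and $S=\{1,2\}$. Message $1$ is decoded using $\{2,3\}$, and message $2$ using $\{1,4\}$. Every $h\in\mathcal H(\Gamma)$ satisfies

$$h(1234)+h(12)\le h(123)+h(124)=h(23)+h(14)\le4.$$

Thus $R+\ell\ge2$. The codes given in [3] attain $(1,1)$ and $(2,0)$, so $\mathcal L^*(R)=2-R$ on $[1,2]$.

## IV. Optimal Linear Index Codes for Bipartite Graphs

Let $G$ be an undirected graph on $[n]$. Receiver $i$ wants message $i$ and knows the messages of its neighbors. Let $F$ be the edge set, and let $F_0$ consist of the edges that meet $S$ and avoid $K$. A *fractional matching* is a vector $x\in\mathbb R_{\ge0}^F$ whose sum at each vertex is at most $1$.

**Theorem 2.** *If $G$ is bipartite, then for every partition $K,S,U$ and every $R\ge\beta$,*

$$\mathcal L^*(R)=s-\max\Big\{\sum_{e\in F_0}x_e:\ x\text{ is a fractional matching},\ \sum_{e\in F}x_e\ge n-R\Big\}.$$

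*Time sharing among deterministic scalar linear codes achieves this value.*

*Proof.* We begin with achievability. For a matching $\mathcal M$, send $X_i+X_j$ for each $ij\in\mathcal M$, and send the unmatched messages uncoded. Given $(Y,X_K)$, the tuple $X_S$ is uniform on $q^{t|\mathcal M\cap F_0|}$ values. The code thus has rates $(n-|\mathcal M|,\ s-|\mathcal M\cap F_0|)$. In a bipartite graph, every fractional matching is a convex combination of matchings [18, Ch. 18].

For the converse, by Theorem 1 and convex separation, it suffices to show that

$$\lambda h([n])+\mu h(S|K)\le\max_{\mathcal M}\big(\lambda|\mathcal M|+\mu|\mathcal M\cap F_0|\big)\tag{4}$$

for all $h\in\mathcal H(\Gamma)$ and $\lambda,\mu\ge0$. By Egerváry's theorem [18, Ch. 17], the right side equals $\sum_iy_i$ for some $y\ge0$ with $y_i+y_j\ge\lambda$ on $F$ and $y_i+y_j\ge\lambda+\mu$ on $F_0$.

For $\theta\in[0,\lambda+\mu]$, put $\theta_i=\theta$ on one side of $G$ and $\theta_i=\lambda+\mu-\theta$ on the other. Define

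$$T_\theta=\{i:y_i\ge\theta_i\},\qquad C_\theta=T_\theta\cup\{i:y_i\le\theta_i-\mu\}.$$

If $y_i\le\theta_i-\mu$, then every neighbor $j$ of $i$ has $y_j\ge\lambda-y_i\ge\theta_j$. Hence $h(C_\theta)=h(T_\theta)\le|T_\theta|$. If $i\in S\setminus T_\theta$, then every neighbor $j\notin K$ has $y_j\ge\lambda+\mu-y_i>\theta_j$. Hence $h(S|C_\theta K)=0$. It follows that

$$\begin{aligned}|T_\theta|&\ge h(C_\theta\cap K)+h(C_\theta|K)\\&=h(C_\theta\cap K)+h(S|K)+h(C_\theta\cap U|KS).\end{aligned}\tag{5}$$

Each vertex lies in $C_\theta$ for a set of $\theta$ of measure at least $\lambda$. As in Shearer's lemma, the chain rule gives

$$h(C_\theta\cap K)\ge\sum_{i\in C_\theta\cap K}h(i\,|\,K\cap[i-1]).$$

So the first term in the last line of (5) integrates to at least $\lambda h(K)$. In the same way, the third integrates to at least $\lambda h(U|KS)$. Since $\int|T_\theta|\,d\theta\le\sum_iy_i$, we obtain

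$$\sum_iy_i\ge\lambda h(K)+(\lambda+\mu)h(S|K)+\lambda h(U|KS),$$

which is (4). ∎

## V. Arbitrarily Steep Tradeoffs

Call a code *linear* if $Y$ is an $\mathbb F_q$-linear function of the message symbols and of independent uniform symbols generated by the server. Any length $t$ is allowed.

**Theorem 3.** *For every $D\ge1$ there is a problem with $n=17D+4$, $s=1$, $k=3$, and $\beta=13D+3$ for which the following hold over every field $\mathbb F_q$.*

*(a) We have $\mathcal L^*(\beta)=1$, and for $0<\epsilon\le1$,*

$$\frac{\epsilon^{2^{-D}}}{49\,(\log_2(64/\epsilon))^2}\le1-\mathcal L^*(\beta+\epsilon)\le49\,\epsilon^{2^{-D}}.$$

*(b) If $D\ge21$, then $\mathcal L^*\big(\beta+2^{-2^{D-21}}\big)=0$.*

*(c) For $0<\epsilon\le1$, every valid linear code of compression rate at most $\beta+\epsilon$ has $\mathcal L\ge1-6\cdot2^D\epsilon$.*

The problem is a chain of $D$ stages. Each stage turns a slack of $y$ into a slack of about $\sqrt y$. The first slack is the excess compression rate, and the last masks the sensitive message.

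### A. The Construction

A *program* is a finite set $E$ of variables with positive integer sizes $w_e$, together with finitely many constraints $h(A|B)\le r$, where each $r$ is a nonnegative integer. An almost entropic $h$ on $E$ is *feasible* if it satisfies the constraints and $h(e)\le w_e$ for all $e$.

A program defines a problem $\Gamma$ with unit weights. Replace each variable $e$ by a group of $w_e$ messages. For each constraint, add a set $Z$ of $r$ auxiliary messages and two receivers. One knows $A$ and wants $Z$. The other knows $B\cup Z$ and wants $A\setminus B$.

**Lemma 4.** *The feasible functions are exactly the restrictions of members of $\mathcal H(\Gamma)$ to unions of groups. Every $h\in\mathcal H(\Gamma)$ has $h([n])=h(E)$.*

*Proof.* If $h\in\mathcal H(\Gamma)$, then each constraint has $h(Z|A)=0$ and $h(A|B)\le h(Z)\le r$. The size bounds follow from subadditivity.

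Conversely, extend a feasible $h$ by $w_e$ successive hashes of each $e$ at rate $1$. By Lemma 3, these hashes and $e$ determine each other. For each constraint, add $r$ successive hashes $Z$ of $A$ at rate $1$. Then $h(Z|A)=h(A|BZ)=0$. The restriction to all the hashes lies in $\mathcal H(\Gamma)$. ∎

Our program has variables $e,\sigma,\omega$ of size $1$, and variables $a_i,b_i,c_i,d_i$ of size $2$ for $i\in[D]$. Put

$$V_0=\{e\},\quad O_0=\emptyset,\qquad V_i=\{a_i,b_i,c_i,d_i\},\quad O_i=\{a_i,b_i\}.$$

For each $i\in[D]$, impose

$$h(c_i|b_i)\le1,\qquad h(d_i|b_i)\le1,\qquad h(a_i|b_ic_id_i)=0,\tag{6}$$

$$h(c_id_i)\le3,\qquad h(b_i|a_ic_id_i)=0,\tag{7}$$

$$h(a_iV_{i-1}|c_iO_{i-1})\le2,\qquad h(a_iV_{i-1}|d_iO_{i-1})\le2.\tag{8}$$

Finally, impose

$$h(\sigma\omega|a_D)=0,\qquad h(V_D|b_D\omega)\le1.\tag{9}$$

The ranks within a stage are modeled on the Vámos matroid, which was used for network coding in [19].

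The sensitive message is $\sigma$. The adversary knows $b_D$ and $\omega$, and all other messages are non-sensitive. Each stage contributes $8$ messages and $9$ auxiliary ones. Adding $e,\sigma,\omega$ and the auxiliary message of (9) gives $n=17D+4$. By (6) and (9), every feasible $h$ satisfies

$$h(V_i)\le4\quad(i\in[D]),\qquad h(E)=h(V_0\cdots V_D)\le4D+1.\tag{10}$$

### B. Achievability

For $0<y\le1$, define

$$\Psi(y)=\max\Big\{\min\{2y,1\},\ \frac{\sqrt y}{7\log_2(64/y)}\Big\}.$$

Note that $y\le\Psi(y)\le1$.

**Lemma 5.** *For $0<y\le1$, there is an almost entropic $g$ on $\{a,b,c,d\}$ that satisfies (6), (7), the size bounds, and*

$$g(b)=2,\quad g(abcd)=4,\quad g(a|c)=g(a|d)\le1+y,\quad g(a|b)\ge1+\Psi(y).$$

*Proof.* Almost entropic functions form a cone, so we may measure entropies in bits in this proof.

Let $p$ be the least even integer with $p\ge6/\sqrt y$. Let $T$ be the sum of $p$ independent fair bits, the first of which is $a$. Put

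$$b=T-a,\qquad c=\lfloor T/2\rfloor,\qquad d=\lceil T/2\rceil.$$

Let $g_0$ be the entropy function of $(a,b,c,d)$, and write

$$\tau=H(T),\qquad\xi=I(a;T),\qquad\zeta=I(a;T|c).$$

The pair $(c,d)$ is equivalent to $T$. Complementing all the bits shows that $H(a|d)=H(a|c)=1-\xi+\zeta$. Given $b$, one of $c,d$ is constant and the other is uniform on two values. Which one is constant depends on the parity of $b$, which is uniform. Hence $H(c|b)=H(d|b)=1/2$.

We claim that

$$\tau\le\log_2(p+1),\qquad\frac1{2p\ln2}\le\xi\le1,\qquad\zeta\le\frac{36}{p^2}.\tag{11}$$

The upper bounds on $\tau$ and $\xi$ are immediate. Since $P(a=1|T)=T/p$, Pinsker's inequality gives

$$\xi\ln2\ge2\,\mathbb E(T/p-1/2)^2=\frac1{2p}.$$

To bound $\zeta$, let $\pi=(2c+1)/(p+2)$. This is a function of $c$, so $\zeta$ is at most the expected divergence of the Bernoulli law with parameter $T/p$ from that with parameter $\pi$. Since $2c+1$ is positive and lies in $\{T,T+1\}$,

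$$\Big|\frac Tp-\pi\Big|\le\frac2{p+2},\qquad\frac1\pi\le\frac{2(p+2)}{T+1},\qquad\frac1{1-\pi}\le\frac{p+2}{p-T+1}.$$

Also $\mathbb E\frac1{T+1}=\mathbb E\frac1{p-T+1}\le\frac2{p+1}$. Bounding the divergence by the $\chi^2$-divergence gives

$$\zeta\ln2\le\mathbb E\Big[\Big(\frac Tp-\pi\Big)^2\Big(\frac1\pi+\frac1{1-\pi}\Big)\Big]\le\frac{24}{p^2}.$$

This proves (11).

Next, let $v_1,\dots,v_4$ be independent fair bits. Define four more entropy functions by the following choices of $(a,b,c,d)$:

$$\begin{aligned}
g_1&:\ (0,v_1,v_1,v_1),& g_2&:\ \big((v_1\oplus v_3,v_2\oplus v_4),(v_3,v_4),v_1,v_2\big),\\
g_3&:\ (0,0,v_1,v_2),& g_4&:\ \big((v_1,v_2),0,v_1,v_2\big).
\end{aligned}$$

In all five distributions, $a$ and $b$ are independent, and each is a function of the other three variables. The values we need are

$$\begin{array}{c|cccccc}
&b&cd&abcd&c|b\text{ and }d|b&a|c\text{ and }a|d&a|b\\\hline
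g_0&\tau-\xi&\tau&\tau+1-\xi&1/2&1-\xi+\zeta&1\\
g_1&1&1&1&0&0&0\\
g_2&2&2&4&1&2&2\\
g_3&0&2&2&1&0&0\\
g_4&0&2&2&1&1&2
\end{array}$$

Put $y'=\min\{y,1/2\}$ and $\lambda=1/\log_2(p+1)$. Consider

$$\begin{aligned}
g'&=g_1+\tfrac12g_2+(\tfrac12-y')g_3+y'g_4,\\
g''&=\lambda g_0+(1+\lambda-\lambda\tau)g_1+\tfrac12(1-\lambda+\lambda\xi)g_2+\tfrac12(1-\lambda\xi)g_3.
\end{aligned}$$

All coefficients are nonnegative. The corresponding rows are

$$g':\ (2,3,4,1,1+y',1+2y'),\qquad g'':\ (2,3,4,1,1+\lambda\zeta,1+\lambda\xi).$$

Both functions satisfy (6) and (7). They satisfy the size bounds because $g(a)=g(a|b)\le2$ and $g(c)\le g(bc)+g(cd)-g(bcd)=2$, and likewise for $d$.

By (11), $\lambda\zeta\le y$. Since $p\le8/\sqrt y$ and $p+1\le9/\sqrt y$,

$$\lambda\xi\ge\frac1{2p\ln(p+1)}\ge\frac{\sqrt y}{8\ln(81/y)}\ge\frac{\sqrt y}{7\log_2(64/y)}.$$

So one of $g',g''$ has all the required properties. ∎

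*Proof of achievability in Theorem 3.* Put $y_0=\epsilon$ and $y_i=\Psi(y_{i-1})$. Set $h(e)=1-\epsilon$, and on $V_i$ use Lemma 5 with $y=y_{i-1}$. Take the direct sum over $V_0,\dots,V_D$. Then $h(V_i|O_i)\le1-y_i$ for $0\le i\le D$. Both left sides in (8) are therefore at most $(1+y_{i-1})+(1-y_{i-1})=2$.

Add $\omega$ and then $\sigma$ as hashes of $a_D$ at rate $1$. Then $h(\omega|b_D)=1$, so (9) holds. Moreover,

$$h(E)=4D+1-\epsilon,\qquad h(\sigma|b_D\omega)=\min\{1,h(a_D|b_D)-1\}\ge y_D.$$

Letting $\epsilon\to0$ and using (10) with Lemmas 2 and 4, we obtain $\beta=n-(4D+1)=13D+3$. Theorem 1 now gives

$$\mathcal L^*(\beta+\epsilon)\le1-y_D.$$

Put $Q=7\log_2(64/\epsilon)$. Since $y_{i-1}\ge\epsilon$, we have $y_i\ge\sqrt{y_{i-1}}/Q$, that is, $Q^2y_i\ge\sqrt{Q^2y_{i-1}}$. Hence $Q^2y_D\ge\epsilon^{2^{-D}}$, which is the left inequality in (a).

For (b), put $\gamma_i=\log_2(1/y_i)$. Then

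$$\gamma_i\le\tfrac12\gamma_{i-1}+\log_2\big(7(6+\gamma_{i-1})\big).$$

For every integer $j\ge1$ we have $7(2^j+4j+26)\le2^{2j+6}$. Consequently,

$$\gamma_{i-1}\le2^j+4j+20\quad\Longrightarrow\quad\gamma_i\le2^{j-1}+4(j-1)+20.$$

Starting from $\gamma_0=2^{D-21}$, we reach $\gamma_{D-21}\le21$. Each of the remaining $21$ stages has $y_i\ge\min\{2y_{i-1},1\}$, so $y_D=1$. ∎

### C. Converse

The Ingleton expression is

$$\begin{aligned}\Box&=I_h(c;d|a)+I_h(c;d|b)+I_h(a;b)-I_h(c;d)\\&=h(a|c)-h(a|b)+I_h(a;c|d)+I_h(c;d|b).\end{aligned}\tag{12}$$

It is nonnegative for rank functions of subspaces [20]. Matúš [8, Theorem 2] proved that, for every almost entropic $h$ and every integer $N\ge1$,

$$-\Box\le\frac{N+1}2\big(I_h(a;c|d)+I_h(a;d|c)\big)+\frac1NI_h(c;d|a).\tag{13}$$

This is series (i) in the proof of [9, Theorem 2], with the fifth variable set equal to the fourth.

*Proof of the converse in Theorem 3.* Let $0<\epsilon\le1$, and let $h$ be feasible with $h(E)\ge4D+1-\epsilon$. By Theorem 1 and Lemma 4, it suffices to bound $h(\sigma|b_D\omega)$ from above. Subadditivity and (10) give, for $i\in[D]$,

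$$h(V_0)\ge1-\epsilon,\qquad h(V_i)\ge4-\epsilon,\qquad I_h(V_{i-1};V_i)\le\epsilon.\tag{14}$$

Define

$$x_i=\max\{0,1-h(V_i|O_i)\},\qquad\delta_i=x_i+5\epsilon.$$

Then $\delta_0\le6\epsilon$ and $0<\delta_i\le6$. By (9),

$$h(\sigma|b_D\omega)\le h(O_D)-h(b_D\omega)=h(V_D|b_D\omega)-h(V_D|O_D)\le\delta_D.\tag{15}$$

Fix $i\in[D]$ and drop the subscript from $a_i,b_i,c_i,d_i$. By (8) and (14),

$$2\ge h(acV_{i-1})-h(cO_{i-1})\ge h(a|c)+h(V_{i-1}|O_{i-1})-\epsilon.$$

Thus $h(a|c)\le1+x_{i-1}+\epsilon$, and the same bound holds for $h(a|d)$. By (7) and (14), $h(a|cd)=h(V_i)-h(cd)\ge1-\epsilon$. Therefore

$$\max\{I_h(a;c|d),\ I_h(a;d|c)\}\le x_{i-1}+2\epsilon.\tag{16}$$

By (6) and (14), $I_h(c;d|b)\le2-(h(V_i)-h(b))\le\epsilon$. Substituting these bounds into (12) gives

$$1-h(V_i|O_i)\le h(a|b)-1+\epsilon\le2x_{i-1}+5\epsilon-\Box.$$

Hence

$$\delta_i\le2\delta_{i-1}+\max\{0,-\Box\}.\tag{17}$$

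By (13), (16), and $I_h(c;d|a)\le h(c)\le2$, it follows that

$$\delta_i\le(N+3)\delta_{i-1}+2/N\qquad\text{for all }N\ge1.$$

If $\delta_{i-1}\le1$, the choice $N=\lceil\delta_{i-1}^{-1/2}\rceil$ gives $\delta_i\le7\sqrt{\delta_{i-1}}$. If $\delta_{i-1}>1$, the same bound holds because $\delta_i\le6$. So $\delta_i/49\le\sqrt{\delta_{i-1}/49}$, and $\delta_D\le49\epsilon^{2^{-D}}$.

With (15), this proves the right inequality in (a). Since $\mathcal L^*(\beta+\epsilon)\le\mathcal L^*(\beta)\le1$, letting $\epsilon\to0$ gives $\mathcal L^*(\beta)=1$.

For (c), apply the argument to the profile (3) of the linear code. Here $H(X_J|Y)$ is the dimension of the span of the symbols of $X_J$, modulo the span of the symbols of $Y$. Thus $\Box\ge0$ at every stage, and (17) gives $\delta_D\le6\cdot2^D\epsilon$. By (15), $\mathcal L\ge1-h(\sigma|b_D\omega)\ge1-6\cdot2^D\epsilon$. ∎

**Remark 4.** If time sharing among finitely many codes achieved $\mathcal R(\Gamma)$, the region would be a polygon, and $\mathcal L^*(\beta)-\mathcal L^*(\beta+\epsilon)$ would be $O(\epsilon)$. Theorem 3(a) excludes this already for $D=1$, with $21$ messages, even if the codes are nonlinear and stochastic.

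**Remark 5.** At the rate in Theorem 3(b), the gap between linear and optimal leakage tends to $s=1$ as $D\to\infty$, which is the largest possible value. In particular, this applies to the fitting-matrix codes of [3, Theorem 1] and to their vector and randomized extensions.
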